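# Sparsity Costs a Logarithm: Sharp Oracle Inequalities and Exact Minimax Rates for Dense and Sparse Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) regression with $D$ parameters is known to satisfy an oracle inequality with leading constant 3 and a remainder of order $D\log n/n$, plus a routing term for sparse models. The known lower bound has no logarithm, so it does not show whether an ordinary sparse router has any statistical cost. We determine this cost. We first obtain leading constant 1, in fixed and in random design. For analytic parametrizations, including GELU networks, we reduce the dense remainder to $D\log\log n/n$, which is optimal. We then classify all analytic Top-$k$ and Top-$p$ models that have infinitely many selection maps and whose experts include small constants. Their minimax rate over worst-case designs is exactly $\log\log n/n$, $\log n/n$, or $1$, according to a combinatorial property of the router. For linear softmax gates and linear experts from $\mathbb R^d$ to $\mathbb R^q$, $d\ge2$, the Top-$k$ minimax rate with $K>k$ experts is $Kd(q+\log n)/n$. The dense rate is at most $Kd(q+\log\log n)/n$.

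## 1 INTRODUCTION

A Mixture-of-Experts model averages several expert functions, with weights that a gate computes from the input (Jacobs et al., 1991). Large systems evaluate only the $k$ experts of largest weight (Shazeer et al., 2017), or the fewest experts whose weights add up to $p$ (Huang et al., 2024). The computational gain is clear. The statistical price is harder to identify, because the output jumps when two weights cross.

Ghosh, Nguyen and Rinaldo (2026), henceforth GNR, consider a gate with $d_g$ parameters and $K$ experts with $d_e$ parameters each, all Lipschitz in those parameters. With $D=Kd_e+d_g$, they show that least squares on a fixed design satisfies

$$
\mathbb E\|\hat f-f_0\|_n^2\le 3\inf_{h\in\mathcal H}\|h-f_0\|_n^2+O\Big(\frac{D\log n+d_N\log(nM^2)}{n}\Big). \tag{1.1}
$$

Here $d_N$ is the Natarajan dimension of the router and $M$ is the number of possible active sets. They prove a lower bound of order $Kd_e/n$, and give one router with $d_N=\infty$ that admits no consistent estimator. For finite $d_N$, these results place both the dense and the sparse rate between $1/n$ and $\log n/n$. The difference between dense and sparse routing turns out to lie inside this gap. We prove the following.

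**Sharp oracle inequalities.** Under the hypotheses of GNR, an aggregate of MoE predictors attains (1.1) with leading constant 1 and exponential tails. A version holds for the out-of-sample risk.

**Faster rates for analytic models.** For analytic gates and experts, $D\log n$ becomes $D\log\log n$, for every design and with no identifiability condition. Experts that are linear in their parameters contribute no logarithm.

**A classification of routers.** We give a necessary and sufficient condition for a router to force the factor $\log n$. This yields exactly three possible minimax rates.

**The exact rate for linear models.** We close the logarithmic gap for Top-$k$ routing with linear gates and experts, with constants independent of $K$, $k$ and the dimensions. Sparse routing is strictly harder than dense routing in this model.

## 2 RELATED WORKS

**Mixture-of-Experts Models.** Counting selection patterns through the Natarajan dimension is due to Zhao et al. (2024) and GNR. He et al. (2026) prove oracle bounds for learning a router along a given trajectory of experts. Their gating cost has order $(Kd/n)\log(Kdn)$, with an extra boundary-stability term under Top-$k$ routing. Nguyen, Le, Rinaldo and Ho (2026) obtain squared density errors of order $\log n/n$ for both dense and Top-$k$ Gaussian MoEs. These upper bounds do not separate the two routing rules in $n$.

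**Statistical Learning Theory.** Our estimator is $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014; Bellec, 2018). Lemma 4.2 combines its usual analysis with the offset symmetrization of Liang et al. (2015). The new content of this paper lies in the complexity bounds inserted into that lemma and in the matching lower bounds. The closest precedent for our classification is the work of Gao et al. (2020) on piecewise constant sequences, where two pieces cost $\log\log n$ and three cost $\log n$. We reuse their geometric family of step functions.

**Combinatorial Tools.** Our staircases extend the stars of Hanneke and Yang (2015) and the Ramsey argument for stars and thresholds of Li et al. (2022). We bound sensitivities (Langberg and Schulman, 2010) by random thinning (Clarkson and Shor, 1989) and by a determinant argument familiar from eluder dimension (Russo and Van Roy, 2013; Wang et al., 2020). The Erdős–Hajnal theorem of Nguyen, Scott and Seymour (2025) makes this possible for an arbitrary router. Covering numbers of polynomial images are studied by Zhang and Kileel (2023). We derive the version we need from Warren (1968).

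## 3 BACKGROUND

**Notation.** Inputs lie in a measurable space $\mathcal X$ and outputs in $\mathbb R^q$, with Euclidean norm $|\cdot|$. We write $\|h\|_n^2=\frac1n\sum_t|h(x_t)|^2$ and $\|h\|_\mu^2=\int|h|^2d\mu$. Unless stated otherwise, $c$ and $C$ are absolute constants. Suprema and estimators are assumed measurable.

The gate $g(x;\omega)$ is a probability vector in $\mathbb R^K$, with $\omega\in\Theta_g\subset\mathbb R^{d_g}$. An expert is a function $a(x;\vartheta)\in\mathbb R^q$, with $\vartheta\in\Theta_e\subset\mathbb R^{d_e}$. Both parameter sets lie in balls of radius $R$ for fixed norms $\|\cdot\|$ on $\mathbb C^{d_g}$ and $\mathbb C^{d_e}$.

The active set $S_\omega(x)$ is $[K]$ under dense routing. It indexes the $k$ largest weights under Top-$k$ routing, and the fewest largest weights of total mass at least $p$ under Top-$p$ routing. Ties follow a fixed rule, which is the order of the indices in (3.2) and in all concrete models. For $\theta=(\omega,\vartheta_1,\dots,\vartheta_K)$ put

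$$
f_{S,\theta}(x)=\frac{\sum_{i\in S(x)}g_i(x;\omega)\,a(x;\vartheta_i)}{\sum_{i\in S(x)}g_i(x;\omega)},\qquad \mathcal H=\{f_{S_\omega,\theta}\},\qquad \mathcal S=\{S_\omega:\omega\in\Theta_g\}.
$$

We call $\mathcal S$ the router and its elements selectors.

**Counting patterns.** Let $\Pi_n$ be the largest number of restrictions of $\mathcal S$ to $n$ points, so $\Pi_n=1$ for dense routing. The Natarajan dimension $d_N$ is the largest number of points, each given two distinct active sets, on which $\mathcal S$ realizes every choice between them. Natarajan's lemma (1989) gives

$$
\Pi_n\le (nM^2)^{d_N}. \tag{3.1}
$$

Suppose the gate is jointly real-analytic near a compact box containing $\mathcal X\times\Theta_g$. Then

$$
\Pi_n\le C_{\mathcal S}\,n^{d_g}, \tag{3.2}
$$

and in particular $d_N<\infty$. Indeed, the relation $S_\omega(x)=A$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986), and $n$ members of a fixed definable family of subsets of $\mathbb R^{d_g}$ generate $O(n^{d_g})$ Boolean atoms (Basu, 2010).

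**Definition 3.1 (Local dimension).** Let $r_0=\sigma\sqrt{D/n}$, where $\sigma$ is the noise level. The class $\mathcal H$ has *local dimension at most* $\Gamma\ge D$ if the following holds for every design of size $n$, every $h^*\in\mathcal H$, every $r\ge r_0$ and every $\epsilon\in(0,1]$. Each $\epsilon r$-separated subset of $\{h\in\mathcal H:\|h-h^*\|_n\le r\}$ has at most $(e/\epsilon)^\Gamma$ elements.

## 4 ESTIMATION ERROR RATES

Section 4.1 gives bounds valid for all three routing rules. Section 4.2 identifies the sparse routers that avoid the factor $\log n$. Section 4.3 gives matching lower bounds. The proofs are in the Supplementary Materials.

### 4.1 General MoE Class

**Assumption 4.1 (Data model).** The data are $y_t=f_0(x_t)+\xi_t$, $t\le n$. Given the design, the $\xi_t$ are independent and $\mathbb Ee^{\langle v,\xi_t\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. The experts satisfy $|a|\le B$. Either the design is fixed, or the $x_t$ are i.i.d. with an arbitrary law $\mu$ and $|f_0|\le B$.

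For a finitely supported probability measure $\pi$ on $\mathcal H$, let $f_\pi=\int h\,d\pi$ and

$$
Q(\pi)=\tfrac12\|y-f_\pi\|_n^2+\tfrac12\int\|y-h\|_n^2\,d\pi(h).
$$

Our estimator is $\hat f=f_{\hat\pi}$, where $\hat\pi$ minimizes $Q$ to within $\sigma^2/n$.

**Lemma 4.2 (Oracle inequality).** *Suppose Assumption 4.1 holds and $\mathcal H$ has local dimension at most $\Gamma$. In fixed design, for each $u>0$, with probability at least $1-e^{-u}$,*

$$
\|\hat f-f_0\|_n^2\le\inf_{h\in\mathcal H}\|h-f_0\|_n^2+C\sigma^2\,\frac{\Gamma+u}{n}. \tag{4.1}
$$

*Least squares over $\mathcal H$ satisfies (4.1) with a factor 3 before the infimum. In random design,*

$$
\mathbb E\|\hat f-f_0\|_\mu^2\le\inf_{h\in\mathcal H}\|h-f_0\|_\mu^2+C(\sigma^2+B^2)\,\frac{\Gamma}{n}. \tag{4.2}
$$

**Assumption 4.3 (Lipschitz model).** For all $x$ and $i$, the maps $g_i(x;\cdot)$ and $a(x;\cdot)$ are $L$-Lipschitz.

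**Assumption 4.4 (Analytic model).** The gate is the softmax of logits $\ell_1,\dots,\ell_K$. For every $x$, the maps $\ell_i(x;\cdot)$ and $a(x;\cdot)$ extend holomorphically to the open complex $\rho$-neighborhoods of $\Theta_g$ and $\Theta_e$. There they satisfy $|\ell_i|\le\Lambda$ and $|a|\le B$, with $\Lambda\ge1$.

Assumption 4.3 is that of GNR. Assumption 4.4 holds for any fixed network with bounded inputs, bounded weights and real-analytic activations, such as GELU, SiLU or tanh. It requires no regularity in $x$.

**Theorem 4.5.** *Under Assumption 4.1, for dense, Top-$k$ and Top-$p$ routing, the conclusions of Lemma 4.2 hold with the following values of $\Gamma$.*

*(a) Under Assumption 4.3,*
$$
\Gamma=C\big[Kd_e\log(e+LR/r_0)+d_g\log(e+KBLR/r_0)+\log\Pi_n\big].
$$

*(b) Under Assumption 4.4,*
$$
\Gamma=C\big[D\lambda_n+\log\Pi_n\big],\qquad \lambda_n=\log\Big(e+\frac{R\Lambda}{\rho}\Big)+\log\log\Big(e^e+\frac{B}{r_0}\Big).
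$$

*(c) Under Assumption 4.4, if $a(x;\vartheta)$ is affine in $\vartheta$,*
$$
\Gamma=C\big[Kd_e+d_g\lambda_n+\log\Pi_n\big].
$$

**Remark (Comparison).** By (3.1), part (a) recovers the remainders in Theorems 4.3, 4.6 and 4.8 of GNR, now with leading constant 1. Parts (b) and (c) improve the rate itself, also for the least-squares estimator that GNR study.

### 4.2 Top-$k$ and Top-$p$ MoE Classes

For analytic models, the term $\log\Pi_n$ typically dominates. Whether it is needed depends on the following configurations.

**Definition 4.6 (Isolating router).** A *staircase* of length $N$ and type $(\alpha,\beta,\gamma)$ consists of inputs $x_1,\dots,x_N$ and selectors $S_1,\dots,S_N\in\mathcal S$ such that

$$
S_j(x_l)=\begin{cases}\alpha,&l<j,\\ \beta,&l=j,\\ \gamma,&l>j.\end{cases}
$$

A type is *persistent* if it has staircases of every length. The router is *isolating* if some persistent type satisfies $\mathbf 1_\beta\notin\operatorname{span}\{\mathbf 1_\alpha,\mathbf 1_\gamma\}$, where $\mathbf 1_A\in\mathbb R^K$ is the indicator of $A$.

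For Top-$k$ routing the condition is simply $\beta\notin\{\alpha,\gamma\}$, since three distinct sets of equal size have linearly independent indicators. Top-$p$ routing needs the span because of relations such as $\mathbf 1_{\{1,2\}}=\mathbf 1_{\{1\}}+\mathbf 1_{\{2\}}$.

**Theorem 4.7.** *Suppose Assumptions 4.1 and 4.4 hold and the router is not isolating. Then $d_N<\infty$, and for $n\ge16$ the conclusions of Lemma 4.2 hold with $\Gamma=C_{\mathcal H}\log\log n$. The constant $C_{\mathcal H}$ depends only on the model and on $\sigma$.*

**Remark (Pattern counting can be wasteful).** Take $K=2$, $k=1$ and logits $(\omega,x)$, with $\omega,x\in[0,1]$. The regions assigned to expert 1 are nested, so the router is not isolating. Yet $\log\Pi_n\ge\log n$.

### 4.3 Minimax Optimality

For noise $\mathcal N(0,\sigma^2I_q)$, define

$$
\mathfrak R_n=\sup_{x_1,\dots,x_n}\ \inf_{\tilde f}\ \sup_{f_0\in\mathcal H}\mathbb E\|\tilde f-f_0\|_n^2 .
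$$

The results of this section also hold in random design, with the supremum taken over $\mu$ and the loss $\|\cdot\|_\mu^2$. We first show that both dense rates of Theorem 4.5(a,b) are optimal under their hypotheses.

**Proposition 4.8.** *Fix $K$, $d_e$ and $\sigma$. For every large $n$, there is a dense class satisfying Assumption 4.3 with $L=R=B=1$ and $\mathfrak R_n\ge c\sigma^2Kd_e\log n/n$. There is also a dense class satisfying Assumption 4.4 with $R=\rho=\Lambda=B=1$ and $\mathfrak R_n\ge c\sigma^2Kd_e\log\log n/n$.*

The next result determines the rate of each individual sparse model.

**Theorem 4.9 (Three rates).** *Let $\mathcal H$ be a Top-$k$ or Top-$p$ class satisfying Assumption 4.4, with $\mathcal S$ infinite. Suppose the experts include the constants $s\mathbf e_1$ for all sufficiently small $|s|$. As $n\to\infty$, with constants depending on the model and on $\sigma$,*

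$$
\mathfrak R_n\asymp\begin{cases}\log\log n/n,&\text{if the router is not isolating},\\ \log n/n,&\text{if it is isolating and } d_N<\infty,\\ 1,&\text{if } d_N=\infty.\end{cases}
$$

A finite router is not isolating and is covered by Theorem 4.7. In this setting, finite Natarajan dimension is therefore necessary and sufficient for $\mathfrak R_n\to0$.

Finally, we track all dimensions in the *linear model*. Here $\mathcal X$ is the unit ball of $\mathbb R^d$ and $\bar x=(x,1)$. The logits are $\langle\omega_i,\bar x\rangle$ with $|\omega_i|\le1$, and the experts are $W_i\bar x$ with $\|W_i\|_F\le1$.

**Theorem 4.10 (Linear model).** *Let $K,d\ge2$. The implied constants below depend only on $\sigma$.*

*(a) For Top-$k$ routing with $1\le k<K$, and $n\ge CK^5d^2q$,*
$$
\mathfrak R_n\asymp\frac{Kd\,(q+\log n)}{n}.
$$

*(b) For Top-$p$ routing with $0<p\le1-1/K$, the same lower bound holds in the same range. The upper bound holds once also $n\ge n_0(K,d,p)$.*

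*(c) For dense routing and $n\ge C_Kd^2q$, where $C_K$ depends only on $K$,*
$$
\frac{Kdq}{n}\lesssim\mathfrak R_n\lesssim\frac{Kd\,(q+\log\log n)}{n}.
$$

**Remark (Interpretation).** For Top-$k$ routing in this model, GNR's upper bound has order $Kdq\log n/n$. Part (a) shows that the logarithm belongs to the router alone and cannot be removed from it. The ratio of the sparse risk to the dense risk tends to infinity with $n$.

**Remark (Neural gates).** The proof of Theorem 4.10 also shows that a Top-$k$ router with $k<K$ is isolating whenever $\mathcal X$ has interior and its logits can be arbitrary small affine functions of two coordinates. A one-hidden-layer GELU gate of width at least four has this property, since $\mathrm{GELU}(z)-\mathrm{GELU}(-z)=z$. Consider such a gate with GELU experts that have output biases, with bounded inputs and with weights in a ball around zero. By (3.2) and Theorem 4.9, the Top-$k$ rate is $\Theta(\log n/n)$. By Theorem 4.5, the dense rate is $O(\log\log n/n)$.

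## 5 CONCLUSION

For analytic MoE models, the smooth parameters cost at most an iterated logarithm. A full logarithm arises exactly when the router is isolating, as linear and neural routers in dimension at least two are.

Our lower bounds concern worst-case designs, and the separation from dense routing uses bounded logits. The aggregate $\hat f$ is a convex combination of MoEs, and we make no claim about computing it efficiently. Two questions remain in the linear model: whether the term $Kd\log\log n$ is needed for dense routing, and whether the Top-$p$ upper bound holds from a polynomial sample size.

# Supplementary Materials

## A Supplementary to *Background*

**Lemma A.1 (Peeling).** *Let $(T,\mathrm{dist})$ be a pseudometric space, $t_0\in T$ and $\Gamma\ge1$. Suppose the balls around $t_0$ satisfy the packing bound of Definition 3.1. Let $X$ be a separable process with $X_{t_0}=0$ whose increments $X_t-X_{t'}$ are centered and sub-Gaussian with parameter $s\cdot\mathrm{dist}(t,t')$. With probability at least $1-e^{-u}$,*
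$$
\sup_t\{X_t-\mathrm{dist}(t,t_0)^2/32\}\le Cr_*^2,\qquad r_*^2:=r_0^2+s^2(\Gamma+u).
$$

*Proof.* Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that the supremum of $X$ over the ball of radius $r\ge r_0$ is at most $Csr\sqrt{\Gamma+v}$, with probability at least $1-2e^{-v}$. Apply it with $r=2^jr_*$ and $v=u+j+2$ for all $j\ge0$. Outside an event of probability $e^{-u}$, we have $X_t\le C2^j\sqrt{j+3}\,r_*^2$ on the $j$th ball for every $j$. If $j\ge1$ is the first ball containing $t$, the subtracted term is at least $4^{j-1}r_*^2/32$. Maximize over $j$. ∎

**Lemma A.2 (Polynomial images).** *Let $P$ be a polynomial map from $\mathbb R^{D_1}\times\mathbb R^{D-D_1}$ to a Euclidean space. Suppose it has degree at most $m\ge1$ in the first block and at most 1 in the second. If $N$ points of its image are $\epsilon r$-separated and lie in a ball of radius $r$, with $\epsilon\le1$, then*
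$$
\log N\le2D_1\log m+CD\log(e/\epsilon).
$$

*Proof.* **Step 1: Separation by hyperplanes.** We may assume that $N\ge2$ and that the points $v_1,\dots,v_N$ lie in the unit ball. The vectors $(v_i,1)$ and $(v_j,1)$ span a parallelogram of area at least $\epsilon$, so their angle is at least $\epsilon/2$. A Gaussian linear functional gives them opposite signs with probability at least $\epsilon/(2\pi)$. By a union bound, some $H=\lceil4\pi\epsilon^{-1}\log N\rceil$ affine functionals vanish at no $v_j$ and give the points distinct sign vectors.

**Step 2: Counting components.** Choose a preimage of each $v_j$. Rescale the second block so that these preimages have their second block in $(-1,1)^{D-D_1}$. Substitute the Chebyshev polynomial $T_m(z_l)$ for the $l$th variable of that block. The $H$ functionals, composed with $P$, become polynomials of degree at most $2m$. Adjoin the polynomials $1-T_m(z_l)^2$ and $D_1$ copies of the constant 1.

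The polynomial $T_m$ maps each of $m$ disjoint open intervals onto $(-1,1)$, and $1-T_m^2$ vanishes at their endpoints. Hence the set where none of our $H+D$ polynomials vanishes has at least $Nm^{D-D_1}$ connected components.

By Warren (1968, Theorem 2), for $H'\ge D$ polynomials of degree at most $m'$ in $D$ variables, this number is at most $2(4em'H'/D)^D$. Therefore
$$
N\le2m^{D_1}\big(8e(H+D)/D\big)^D.
$$
With $y=(\log N)/D$, this gives $y\le(D_1/D)\log m+\log(C(1+y)/\epsilon)$. Conclude using $\log(1+y)\le1+y/2$. ∎

**Lemma A.3 (Long staircases).** *Suppose $d_N<\infty$. Any sequence of $N$ pairs $(x_j,S_j)\in\mathcal X\times\mathcal S$ has a subsequence of length at least $c_1N^{c_1}$ that is a staircase. Here $c_1>0$ depends only on $d_N$ and $M$.*

*Proof.* Keep at least $N/M$ indices on which $S_j(x_j)$ is constant. Color each pair $l<j$ by $(S_j(x_l),S_l(x_j))$. A monochromatic clique is then a staircase.

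For each $A$, the family of sets $\{l:S_j(x_l)=A\}$, indexed by $j$, has bounded VC dimension by (3.1). So does the family $\{l:S_l(x_j)=A\}$, because the dual of a family of VC dimension $V$ has VC dimension less than $2^{V+1}$ (Assouad, 1983). In the graph of any one color, each neighborhood is a fixed Boolean combination of such sets and of intervals. By Sauer's lemma, the neighborhoods have VC dimension bounded in terms of $d_N$ and $M$.

Nguyen, Scott and Seymour (2025, Theorem 1.2) prove that an $N$-vertex graph whose neighborhoods have VC dimension at most $V$ contains a clique or an independent set of size $N^{c_V}$, with $c_V>0$. Apply this to the first color. If the outcome is a clique, stop. Otherwise pass to the independent set and take the next color. There are at most $M^2$ colors. ∎

## B Supplementary to *Estimation Error Rates*

### B.1 General MoE Class

#### Proof of Lemma 4.2

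Fix a deterministic $h^*\in\mathcal H$ within $\sigma^2/n$ of the relevant infimum. Write $v=h-h^*$ for $h\in\mathcal H$.

**Step 1: Basic inequality.** Expanding squares gives
$$
Q(\hat\pi)-\sigma^2/n\le Q\big(\tfrac12\hat\pi+\tfrac12\delta_{h^*}\big)=\tfrac12Q(\hat\pi)+\tfrac12\|y-h^*\|_n^2-\tfrac18\|\hat f-h^*\|_n^2 .
$$
Let $V=\int\|h-\hat f\|_n^2d\hat\pi$. Then $Q(\hat\pi)=\|y-\hat f\|_n^2+V/2$ and $\int\|v\|_n^2d\hat\pi=V+\|\hat f-h^*\|_n^2$. Substituting $y=f_0+\xi$, we obtain
$$
\|\hat f-f_0\|_n^2-\|h^*-f_0\|_n^2\le\int\big\{2\langle\xi,v\rangle_n-\tfrac14\|v\|_n^2\big\}d\hat\pi+\frac{2\sigma^2}{n}. \tag{B.1}
$$

**Step 2: Fixed design.** Let $Z$ be the supremum of the integrand over $\mathcal H$. Lemma A.1, with $s=2\sigma/\sqrt n$, bounds $Z$ and gives (4.1).

The least-squares estimator $\tilde f$ satisfies
$$
\|\tilde f-f_0\|_n^2\le\|h^*-f_0\|_n^2+Z+\tfrac14\|\tilde f-h^*\|_n^2.
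$$
As in GNR, the triangle inequality turns this into $\|\tilde f-f_0\|_n^2\le3\|h^*-f_0\|_n^2+2Z$.

**Step 3: Random design.** Let $P$ and $P_n$ denote integration against $\mu$ and the empirical measure. For a pair $v,v'$ put
$$
\psi=\langle v,v'\rangle+2\langle h^*-f_0,v\rangle,\qquad \chi=|v|^2+|v'|^2.
$$
Pointwise, $|\hat f-f_0|^2-|h^*-f_0|^2=\iint\psi\,d\hat\pi\,d\hat\pi$. By (B.1), the $\mu$-integral of this quantity is at most
$$
\sup_v\big\{2\langle\xi,v\rangle_n-\tfrac18\|v\|_n^2\big\}+\sup_{v,v'}\big\{(P-P_n)\psi-\tfrac1{16}P_n\chi\big\}+\frac{2\sigma^2}n .
$$
The first supremum has mean at most $C\sigma^2\Gamma/n$, by Lemma A.1 applied conditionally on the design.

With $\tilde\psi=\psi+\chi/32$, the expression in the second supremum equals $(P-P_n)\tilde\psi-(P+P_n)\chi/32$. Introduce an independent copy of the design and Rademacher signs $\varepsilon_t$. The mean of the second supremum is then at most
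$$
2\,\mathbb E\sup_{v,v'}\Big\{\frac1n\sum_t\varepsilon_t\tilde\psi(x_t)-\frac1{32}P_n\chi\Big\}.
$$
The value $\tilde\psi(x)$ is a $CB$-Lipschitz function of $(v(x),v'(x))$ and vanishes at zero. In the product metric, $\mathcal H\times\mathcal H$ satisfies the packing bound with $C\Gamma$ in place of $\Gamma$. Lemma A.1 with $s=CB/\sqrt n$ gives (4.2). ∎

#### Proof of Theorem 4.5

We bound the local dimension. A subset of a ball of radius $R$ in dimension $j$ can be covered by $(1+2R/\delta)^j$ balls of radius $\delta$ centered in that subset.

**Step 1: Lipschitz models.** This step follows GNR. Suppose two models have the same active set $A$ at $x$. Since $A$ holds the largest weights, its mass is at least $|A|/K$. The renormalized weights therefore differ by at most $2KL\|\omega-\omega'\|$ in $\ell_1$, and the outputs differ by at most
$$
L\max_i\|\vartheta_i-\vartheta_i'\|+2KBL\|\omega-\omega'\|.
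$$
Split $\Theta_e$ into pieces of diameter at most $\epsilon r_0/(4L)$, and $\Theta_g$ into pieces of diameter at most $\epsilon r_0/(8KBL)$. An $\epsilon r$-separated set contains at most one model for each choice of pieces and selection pattern. Since $\log(1+Cz/\epsilon)\le C'\log(e+z)\log(e/\epsilon)$, part (a) follows.

**Step 2: Polynomial approximation.** Now let Assumption 4.4 hold. For $\omega_0\in\Theta_g$, the Schwarz lemma on complex lines gives
$$
|\ell_i(x;\omega)-\ell_i(x;\omega_0)|\le2\Lambda\|\omega-\omega_0\|/\rho\qquad\text{when }\|\omega-\omega_0\|<\rho. \tag{B.2}
$$
Thus $|\operatorname{Im}\ell_i|\le1$ within distance $\rho/(2\Lambda)$ of $\omega_0$. Since $\cos1>1/2$, in that region $|\sum_{i\in A}e^{\ell_i}|\ge\frac12\sum_{i\in A}|e^{\ell_i}|$ for every nonempty $A$. So the renormalized weights are holomorphic there and have $\ell_1$-norm at most 2.

Cover $\Theta_g$ at radius $\rho/(4\Lambda)$ and $\Theta_e$ at radius $\rho/2$. This gives at most $(1+8R\Lambda/\rho)^D$ product cells. Fix a selector $S$. If $\theta$ lies in the cell centered at $\theta_0$, then $z\mapsto f_{S,\theta_0+z(\theta-\theta_0)}(x)$ is holomorphic and bounded by $2B$ on $|z|<2$. By Cauchy's estimate, the real part of the degree-$m$ Taylor polynomial at $\theta_0$ approximates $f_{S,\theta}(x)$ on the cell within $2B2^{-m}$, uniformly in $x$.

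**Step 3: Packing for one selector.** Take $m=\lceil\log_2(2+16B/(\epsilon r_0))\rceil$, so that the approximation error is at most $\epsilon r/8$. An $\epsilon r$-separated family from one cell, lying in a ball of radius $r$, yields an $\epsilon r/2$-separated subset of a polynomial image in a ball of radius $2r$.

Apply Lemma A.2 with $D_1=D$ and sum over the cells. For every selector $S$ and every ball of radius $r\ge r_0$,
$$
\text{an }\epsilon r\text{-separated subset of }\{f_{S,\theta}\}_\theta\text{ in the ball has at most }(e/\epsilon)^{CD\lambda_n}\text{ elements}. \tag{B.3}
$$
Here $\theta$ ranges over all parameters, whether or not $S_\omega=S$. Summing over at most $\Pi_n$ patterns proves (b).

**Step 4: Affine experts.** Split only $\Theta_g$ and expand only the renormalized weights. Their $\ell_1$ error is at most $2\cdot2^{-m}$, so the output error is again at most $2B2^{-m}$. The approximant has degree $m$ in $\omega$ and degree 1 in $(\vartheta_1,\dots,\vartheta_K)$. Lemma A.2 with $D_1=d_g$ proves (c). ∎

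### B.2 Top-$k$ and Top-$p$ MoE Classes

#### Proof of Theorem 4.7

In this proof, constants may depend on the model and on $\sigma$. They do not depend on $n$, the design, or $h^*$.

If $d_N=\infty$, the pigeonhole principle gives arbitrarily large sets shattered with a single pair $\alpha\ne\beta$. The type $(\alpha,\beta,\alpha)$ is then persistent, so the router is isolating. Hence $d_N<\infty$.

Fix the design and $h^*\in\mathcal H$. Steps 1–3 construct weights $\nu_t>0$ with $\bar\nu=\sum_t\nu_t\le C(\log n)^C$ such that
$$
|f_{S,\theta}(x_t)-h^*(x_t)|^2\le\nu_t\big(1+n\|f_{S,\theta}-h^*\|_n^2\big)\quad\text{for all }S\in\mathcal S,\ \theta,\ t. \tag{B.4}
$$
Step 4 uses these weights to replace $\mathcal S$ by polylogarithmically many selectors.

**Step 1: Linearization.** For an array $w=(w_{t,i})\in(\mathbb R^q)^{n\times K}$, write $w_t(A)=\sum_{i\in A}w_{t,i}$. Associate with $\theta$ the array
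$$
w^\theta_{t,i}=g_i(x_t;\omega)\big(a(x_t;\vartheta_i)-h^*(x_t)\big).
$$
All gate weights are at least $g_{\min}=e^{-2\Lambda}/K$. So $|w^\theta_t(S(x_t))|$ lies between $g_{\min}$ and 1 times $|f_{S,\theta}(x_t)-h^*(x_t)|$.

Expand $w^\theta$ to degree $C\log n$ on each cell from the proof of Theorem 4.5. Let $\mathcal W$ be the span of the real parts of all the coefficient arrays. Then $\dim\mathcal W\le C(\log n)^D$. For each $\theta$ there is $w\in\mathcal W$ with $|w|^2\le Cn$ and $|w_t(A)-w_t^\theta(A)|\le n^{-1/2}$ for all $t$ and $A$. Define
$$
\tau_t=\max\Big\{|w_t(S(x_t))|^2:\ w\in\mathcal W,\ S\in\mathcal S,\ \sum_l|w_l(S(x_l))|^2+\frac{|w|^2}{n}\le1\Big\}\le1 .
$$
By homogeneity, (B.4) holds with $\nu_t=C(\tau_t+1/n)$.

Let $U_\delta=\{t:\tau_t\ge\delta\}$. By summing over dyadic $\delta$, the bound on $\bar\nu$ will follow from
$$
\delta|U_\delta|\le C(\log n)^C\qquad\text{for }1/(2n)\le\delta\le1. \tag{B.5}
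$$

**Step 2: Thinning.** For $t\in U_\delta$, let $(w^t,S^t)$ attain $\tau_t$. Keep each index of $U_\delta$ independently with probability $\delta/2$. Call a kept index $t$ *good* if
$$
\sum_{l\ne t,\ l\text{ kept}}|w^t_l(S^t(x_l))|^2\le\delta .
$$
Given that $t$ is kept, this sum has mean at most $\delta/2$, so $t$ is good with probability at least $1/2$. Some outcome therefore has at least $\delta|U_\delta|/4$ good indices.

By Lemma A.3, the good pairs $(x_t,S^t)$ contain a staircase of length $N\ge c(\delta|U_\delta|)^c$. Relabel its indices $1,\dots,N$ and let its type be $(\alpha,\beta,\gamma)$. To prove (B.5), it suffices to show that $N\le C(\log n)^{D+1}$.

**Step 3: A determinant bound.** There are finitely many types, so staircases of non-persistent type have bounded length. We may thus assume that the type is persistent. Since the router is not isolating, $\mathbf 1_\beta=s_1\mathbf 1_\alpha+s_2\mathbf 1_\gamma$, with $|s_1|,|s_2|\le C$.

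For each $j\le N$ we have $|w^j_j(\beta)|^2\ge\delta$. Hence $|w^j_j(\alpha)|^2\ge c\delta$ or $|w^j_j(\gamma)|^2\ge c\delta$. Reversing the staircase exchanges $\alpha$ and $\gamma$, so we may assume that the first alternative holds for at least $N/2$ indices.

Define positive definite quadratic forms on $\mathcal W$ by
$$
G_j(w)=\frac{\delta|w|^2}{n}+\sum_{l=1}^j|w_l(\alpha)|^2,\qquad 0\le j\le N.
$$
Since $j$ is good and $S^j(x_l)=\alpha$ for $l<j$, we have $G_{j-1}(w^j)\le2\delta$. For each of the chosen indices, it follows that $G_j(w^j)\ge(1+c/2)G_{j-1}(w^j)$. Because $G_j\succeq G_{j-1}$, this implies $\det G_j\ge(1+c/2)\det G_{j-1}$.

On the other hand, $G_N\preceq(1+Kn/\delta)G_0$. Therefore
$$
(1+c/2)^{N/2}\le(1+2Kn^2)^{\dim\mathcal W}.
$$
This gives $N\le C(\log n)^{D+1}$ and proves (B.5).

**Step 4: A small net of selectors.** Fix $r\ge r_0$ and $\epsilon\le1$. Let $\eta=c_2\epsilon^2$, with $c_2\le1/8$ chosen below. Take a maximal $\eta$-separated family $\mathcal S'\subset\mathcal S$ for the distance $\sum_t\nu_t\mathbf 1\{S(x_t)\ne S'(x_t)\}$.

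If $|\mathcal S'|\ge2$, draw $H=\lceil2(\bar\nu/\eta)\log|\mathcal S'|\rceil$ design points independently with probabilities $\nu_t/\bar\nu$. With positive probability they distinguish all members of $\mathcal S'$. By (3.1), $|\mathcal S'|\le(HM^2)^{d_N}$, and so
$$
\log|\mathcal S'|\le C\log(e+\bar\nu/\eta)\le C\log\log n\cdot\log(e/\epsilon).
$$

Let $h=f_{S,\theta}$ satisfy $\|h-h^*\|_n\le r$. Choose $S'\in\mathcal S'$ within $\eta$ of $S$ and put $h'=f_{S',\theta}$. The two functions agree wherever the selectors agree. Applying (B.4) to both at the remaining points gives
$$
n\|h-h'\|_n^2\le2\eta\big(2+3nr^2+2n\|h-h'\|_n^2\big).
$$
Since $nr^2\ge\sigma^2D$, a small enough $c_2$ ensures $\|h-h'\|_n\le\epsilon r/4$.

Thus an $\epsilon r$-separated set in the ball yields an $\epsilon r/2$-separated set in the ball of radius $2r$ that uses only selectors from $\mathcal S'$. Apply (B.3) to each of these selectors. The local dimension is at most $C\log\log n$. ∎

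### B.3 Minimax Optimality

Call a finite family in $(\mathbb R^q)^n$ *attainable* if, for every $\delta>0$, there is a design on which each member is within $\|\cdot\|_n$-distance $\delta$ of an element of $\mathcal H$.

**Lemma B.1.** *There are absolute constants $c,c_0>0$ with the following properties.*

*(a) If an attainable family of $N\ge3$ vectors has all squared distances in $[\Delta^2,\,16c_0\sigma^2(\log N)/n]$, then $\mathfrak R_n\ge c\Delta^2$.*

*(b) If every finite subset of a ball of radius $r$ in an $E$-dimensional subspace is attainable, then $\mathfrak R_n\ge c\min(r^2,\sigma^2E/n)$.*

*(c) Let $J\ge256$ and $n\ge EJ$. Split $[n]$ as evenly as possible into sites indexed by $[E]\times[J]$. Let $b^2\le c_0\sigma^2EJ(\log J)/n$. Suppose that, for a fixed vector $v$ and fixed signs $s_i$, the family*
$$
v+b\sum_{i=1}^Es_i\mathbf 1_{\mathrm{site}(i,j_i)}\mathbf e_1,\qquad (j_1,\dots,j_E)\in[J]^E,
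$$
*is attainable. Then $\mathfrak R_n\ge cb^2/J$.*

*Proof.* The Kullback–Leibler divergence between two models is $n\|h-h'\|_n^2/(2\sigma^2)$. The same formula holds in random design when $\mu$ is the empirical measure of the design. Part (a) is therefore Fano's inequality (Tsybakov, 2009, Theorem 2.5) in both settings.

For (b), the concentric ball of radius $r'=\min(r,c\sigma\sqrt{E/n})$ contains at least $4^E$ points that are $r'/4$-separated. Apply (a).

For (c), a greedy choice gives at least $J^E/(2^EJ^{E/2})\ge J^{E/4}$ words that differ pairwise in at least $E/2$ positions. Each site has mass between $1/(2EJ)$ and $2/(EJ)$. The squared distances therefore lie in $[b^2/(2J),\,4b^2/J]$, and (a) applies. ∎

#### Proof of Proposition 4.8

Put $E=Kd_e$, $b^2=c_0\sigma^2EJ(\log J)/n$ and $\zeta=KJ\sqrt{d_e}$. Take $\mathcal X=[d_e]\times[KJ]$, zero logits, and the Euclidean unit ball as $\Theta_e$. Define
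$$
a((l,j);\vartheta)=Kb\operatorname{sinc}(\zeta\vartheta_l-j)\,\mathbf e_1,\qquad\operatorname{sinc}z=\int_{-1/2}^{1/2}e^{2\pi\mathrm izs}\,ds.
$$
Let expert $i$ choose each coordinate of $\zeta\vartheta$ in $\{(i-1)J+1,\dots,iJ\}$. The function $\operatorname{sinc}$ equals 1 at zero and vanishes at the other integers. So the class contains the family of Lemma B.1(c), and $\mathfrak R_n\ge c\sigma^2E(\log J)/n$.

For real parameters, $a$ is bounded by $Kb$ and is $\pi Kb\zeta$-Lipschitz. Both quantities tend to zero for $J=\lfloor n^{1/4}\rfloor$, which proves the first claim. On the complex 1-neighborhood of $\Theta_e$, we have $|a|\le Kbe^{\pi\zeta}$. This tends to zero for $J=\lfloor\sqrt{\log n}\rfloor$, which proves the second. ∎

#### Proof of Theorem 4.9

The three upper bounds follow from Theorem 4.7, from Theorem 4.5(b) with (3.1), and from $\mathfrak R_n\le B^2$. We prove the lower bounds.

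**Step 1: Freezing the weights.** Fix $\delta>0$. By (B.2), $\Theta_g$ splits into finitely many pieces on each of which $g(x;\cdot)$ varies by at most $\delta$, for every $x$. Split the simplex into finitely many pieces of diameter at most $\delta$.

Take a long staircase of a persistent type, with gate parameters $\omega_j$. Keep the indices whose $\omega_j$ lie in the most frequent piece, and fix $\omega_0$ in that piece. Among these, keep the indices $l$ whose vectors $g(x_l;\omega_0)$ lie in the most frequent piece of the simplex. This gives a staircase of any prescribed length on which every $g(x_l;\omega_j)$ is within $2\delta$ of one probability vector $g^0$, with entries at least $g_{\min}$.

Fix $z\in\mathbb R^K$. The constant experts $a_i=sz_i\mathbf e_1/g_i^0$ are admissible for $|s|\le b_0$, where $b_0>0$ depends only on $z$ and the model. On the staircase, their output under the active set $A$ is
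$$
s\,\frac{\langle\mathbf 1_A,z\rangle}{\langle\mathbf 1_A,g^0\rangle}\,\mathbf e_1+O(\delta). \tag{B.6}
$$

**Step 2: Isolating routers.** Choose $z$ orthogonal to $\mathbf 1_\alpha$ and $\mathbf 1_\gamma$, with $\langle\mathbf 1_\beta,z\rangle=1$. Use the inputs of a staircase of length $J=\lfloor\sqrt n\rfloor$ as sites. By (B.6), the family of Lemma B.1(c) with $E=1$ and $v=0$ is attainable for every $b\le b_0$. For large $n$ we may take $b^2=c_0\sigma^2J(\log J)/n$. Hence $\mathfrak R_n\ge c\sigma^2\log n/n$.

**Step 3: Every infinite router has a nonconstant persistent type.** Let $\mathcal S^0=\mathcal S$. Given an infinite $\mathcal S^{j-1}$, choose $x_j$ at which its members disagree. Let $\alpha_j$ be a value taken there by infinitely many members, and let $\mathcal S^j$ consist of those members. Choose $S_j\in\mathcal S^{j-1}$ with $\beta_j:=S_j(x_j)\ne\alpha_j$. Then $S_j(x_l)=\alpha_l$ for $l<j$.

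Pass to a subsequence on which $(\alpha_j,\beta_j)$ is constant. By Ramsey's theorem, pass to a further subsequence on which $S_j(x_l)$ is constant for $l>j$. We obtain a persistent type $(\alpha,\beta,\gamma)$ with $\beta\ne\alpha$.

**Step 4: Non-isolating routers.** For such a router, the type from Step 3 has $\alpha\ne\gamma$. Choose $z$ orthogonal to $\mathbf 1_\gamma$, with $\langle\mathbf 1_\alpha,z\rangle=1$. In a staircase of length $2n$, use the odd inputs and the even selectors. By (B.6), every finite family of steps $b\,\mathbf 1\{t\le j\}\mathbf e_1$ with heights $b\le b_0$ is attainable.

Following Gao et al. (2020), take
$$
v_j(t)=\Delta\sqrt n\,2^{-j}\,\mathbf 1\{t\le4^j\}\,\mathbf e_1,\qquad\sqrt n\le4^j\le n .
$$
There are $N\asymp\log n$ such vectors, and $\langle v_i,v_j\rangle_n=\Delta^22^{-|i-j|}$. Their squared distances therefore lie in $[\Delta^2,2\Delta^2]$. With $\Delta^2=c_0\sigma^2(\log N)/n$, their heights tend to zero. Lemma B.1(a) gives $\mathfrak R_n\ge c\sigma^2\log\log n/n$.

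**Step 5: Infinite Natarajan dimension.** For a single pair $\alpha\ne\beta$, there are shattered sets of every size $N$. If Step 1 splits $\Theta_g$ into $N_\delta$ pieces, then one piece realizes at least $2^N/N_\delta$ of the binary patterns. By Sauer's lemma, that piece shatters a subset whose size tends to infinity with $N$. Restrict further to one piece of the simplex, as in Step 1, so that (B.6) applies.

Take $z$ orthogonal to $\mathbf 1_\alpha$, with $\langle\mathbf 1_\beta,z\rangle=1$. Then $\{0,b\mathbf e_1\}^n$ is attainable for $b\le b_0$. Apply Lemma B.1(c) with $J=256$, $E=\lfloor n/256\rfloor$ and a small constant $b$. This bounds $\mathfrak R_n$ away from zero. ∎

#### Proof of Theorem 4.10

**Step 1: Upper bounds.** Use the norms $\max_i|\omega_i|$ and $\|W\|_F$. Assumption 4.4 holds with $R=\rho=1$ and $\Lambda=B=3$. We have $d_g=K(d+1)$, $d_e=q(d+1)$ and $\lambda_n\lesssim\log\log n$.

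Under Top-$k$ routing, a pattern is determined by a face of an arrangement of at most $nK^2$ hyperplanes in $\mathbb R^{d_g}$. Hence $\Pi_n\le(2nK^2+1)^{d_g}$. Under Top-$p$ routing, (3.2) gives $\log\Pi_n\le2d_g\log n$ for $n\ge n_0(K,d,p)$. Theorem 4.5(c) now gives all three upper bounds.

**Step 2: Reduction to plain averages.** Multiplying all logits by a small positive number preserves their order and sends the weights to $1/K$. To show attainability, we may therefore use arbitrary affine logits and replace the output by the plain average of the active experts. For nearly uniform weights, Top-$p$ routing coincides with Top-$\lceil Kp\rceil$ routing, and $\lceil Kp\rceil<K$. So it suffices to treat Top-$k$ routing.

Write $x=(z,x')\in\mathbb R\times\mathbb R^{d-1}$ and $k'=\min(k,K-k)$. Consider the scores $2iz-i^2=z^2-(z-i)^2$, $i\in[K]$. Call the indices of the $k'$ largest scores the *window*. If $k\le K/2$, use the scores as logits, so that the window is the active set. Otherwise use their negatives, so that it is the inactive set.

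At $z=j+(k'-1)/2$, with $j\le K-k'+1$, the window is $I_j=\{j,\dots,j+k'-1\}$. At $z=j+k'/2$, with $j\le K-k'$, exactly the indices $j$ and $j+k'$ tie for its last place.

**Step 3: The routing term.** This step uses constant experts, so any finite set of inputs can be rescaled into the unit ball. Let $s=\lfloor d/2\rfloor$ and $J=\lfloor(n/(K^3d))^{1/2}\rfloor$. For $j\le K-k'$ and $t\in[sJ]$, define the site
$$
x_{j,t}=\big(j+k'/2+\delta t^{2s},\ t,\ t^2,\dots,t^{2s-1}\big),
$$
with a zero appended if $d$ is odd.

Split $[sJ]$ into $s$ blocks of size $J$. For each $j$, choose one integer $t_{j,l}$ from each block $l$. The monic polynomial $P_j(t)=\prod_{l\le s}(t-t_{j,l})^2-\frac12$ is negative at the chosen integers and positive at all other integers.

Add $\delta\phi_i(x')$ to the $i$th score, where the $\phi_i$ are affine. Take $\phi_1=\dots=\phi_{k'}=0$, and define the others recursively so that
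$$
(\phi_{j+k'}-\phi_j)(t,\dots,t^{2s-1})=2k'\big(P_j(t)-t^{2s}\big).
$$
At $x_{j,t}$, score $j+k'$ minus score $j$ equals $2k'\delta P_j(t)$. There are finitely many choices of the $t_{j,l}$. So for small $\delta$ and all choices, the window is $I_j$ at the chosen sites and $I_{j+1}$ at the other sites with index $j$.

Take $a_i=\frac{kb}{2}(-1)^{\lceil i/k'\rceil}\mathbf e_1$. Then $a_{j+k'}=-a_j$, so exchanging these two experts changes the output by $\pm b\mathbf e_1$. We obtain the family of Lemma B.1(c), with $E=(K-k')s\in[Kd/6,\,Kd]$.

Set $b^2=\min(1,c_0\sigma^2)EJ(\log J)/n$. This is at most $K^{-2}$, so the experts are admissible. The assumption on $n$ gives $J\ge\max(256,n^{1/5}/2)$. Hence
$$
\mathfrak R_n\gtrsim E(\log J)/n\gtrsim Kd\log n/n.
$$

**Step 4: The expert term under sparse routing.** Use the sites
$$
x_{j,l}=\Big(\frac{j+(k'-1)/2}{2K},\ \frac{\mathbf e_l}2\Big),\qquad j\le K-k'+1,\quad l\le d-1,
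$$
each with mass at least $1/(2Kd)$. Use the scores of Step 2 with $2Kz$ in place of $z$, so that the window at $x_{j,l}$ is $I_j$.

Take experts $W_ix'$, with $W_1=\dots=W_{k'}=0$ and $W_{j+k'}=W_j+Z_j$. The averaged output $f_Z$ is linear in $Z=(Z_j)$, and
$$
f_Z(x_{j+1,l})-f_Z(x_{j,l})=\pm Z_j\mathbf e_l/(2k).
$$
Hence $\|f_Z\|_n^2\ge|Z|^2/(32K^3d)$, while $\|W_i\|_F^2\le K|Z|^2$. Lemma B.1(b) applies with $r^2=1/(32K^4d)$ and $E=(K-k')(d-1)q\ge Kdq/4$. For $n\ge K^5d^2q$ it gives $\mathfrak R_n\gtrsim Kdq/n$. Together with Step 3, this proves the lower bounds in (a) and (b).

**Step 5: The expert term under dense routing.** Use the sites $(j/(2K),\mathbf e_l/2)$ for $j\le K$ and $l\le d-1$, the logits $iz/K$, and the experts $W_ix'$. The $K\times K$ matrix of gate weights is a row-rescaled Vandermonde matrix with distinct nodes, so it is invertible. The output therefore satisfies $\|f\|_n^2\ge c_K\sum_i\|W_i\|_F^2/d$, with $c_K>0$ depending only on $K$. Lemma B.1(b), with $r^2=c_K/d$ and $E=K(d-1)q$, gives the lower bound in (c). ∎
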